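# Wasserstein Minimax Control of Linear Stochastic Systems at a Finite Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much information must flow from the state to the input in minimax linear-quadratic control with a Wasserstein penalty. Information is measured by directed information, and performance by a long-run average cost. We assume a stabilizing Riccati solution and a controllability and observability condition. There are two thresholds. The cost is infinite below a rate $h_\lambda$ that depends on the system and the penalty parameter, and finite above it. Under a mild separation condition on the nominal distribution $\nu$, the unconstrained minimax value is reached above the rate $h_\lambda+H(\nu)$ and not below it, where $H$ is the Shannon entropy. Thus, with $N$ distinct samples, exact optimality has the finite threshold $h_\lambda+\ln N$. For a nondegenerate Gaussian $\nu$, we obtain the entire rate–cost curve above $h_\lambda$ from a geodesically convex matrix program. We also show that this curve is an upper bound for every $\nu$ with the same covariance.

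## I. Introduction

A state feedback law presumes that the state reaches the actuator with unlimited precision. In networked systems this is not the case, and one needs to know how much information a design actually consumes. We study this question for the minimax method of Kim and Yang [1], [2], in which an opponent chooses the disturbance distribution and pays for its Wasserstein distance from an empirical distribution.

Their solution has a notable feature: the worst-case distribution has only $N$ atoms, one for each sample. Against this opponent, the index of the atom is all that the controller needs to learn. However, the opponent can blur the atoms at an arbitrarily small penalty, and the optimal linear policy then uses an infinite information rate. Can some other policy attain the minimax value at a finite rate against every opponent? If so, at what rate?

The question is closely related to the literature on control under communication constraints. For a known noise model, the unstable eigenvalues determine the rate needed for stability [3]. The tradeoff between rate and quadratic cost was found for scalar Gaussian systems in [4], and for multivariable Gaussian systems, as a semidefinite program, in [5]. Bounds for noise with a density are given in [6], and directed information is related to bit rates in [7], [8]. In the Gaussian case, the rate diverges as the cost approaches its optimum. On the robust side, finite-gain stabilization of an unstable plant is impossible with finitely many control values [9]. Rate–cost bounds for $H_\infty$-control with an uncertain initial state and no process disturbance appear in [10]. These works do not treat an opponent who reshapes a nominal distribution in response to the controller.

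In this paper, we answer the question under Assumptions 1–3 below. For $N$ distinct samples, the threshold for exact optimality is $h_\lambda+\ln N$. The first term pays for tracking the opponent's deviations, and it does not vanish when those deviations are arbitrarily small. The second term pays for identifying the atom. We prove that the two terms add, and that $\ln N$ becomes $H(\nu)$ for a general nominal distribution. For a Gaussian nominal distribution, we solve the problem at every rate above $h_\lambda$. This extends the rate–cost tradeoff of [4], [5] to the minimax setting.

Our policies combine three known devices: a linear Gaussian sensor [5], entropy-biased nearest-neighbor encoding [11], and an adaptive scale [12]. The scale update is chosen so that it telescopes in both the cost and the code length. The lower bounds use an opponent who feeds back the controller's estimation error.

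Section II formulates the problem, and Section III constructs the policies. Section IV shows that they are optimal. Section V relates the results to LQG and $H_\infty$-control, and Section VI gives an example.

## II. The Setup

We write $|x|_S^2:=x^\top Sx$ and $x^t:=(x_0,\dots,x_t)$. Logarithms are natural unless marked otherwise. The letter $c$ denotes constants that do not depend on the horizon.

### A. Minimax Control with Wasserstein Penalty

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\ w_t\in\mathbb R^k,$$
with known $x_0$, weights $Q\succeq0$ and $R\succ0$, and penalty parameter $\lambda>0$. The nominal distribution $\nu$ has mean zero and finite covariance $\Sigma$. The main example is the centered empirical distribution of $N$ samples.

For $P\succeq0$ with $\Lambda:=\lambda I-\Xi^\top P\Xi\succ0$, let
$$G:=\Xi\Lambda^{-1/2},\qquad \tilde P:=P+PGG^\top P,\qquad M:=R+B^\top\tilde PB,\qquad K:=-M^{-1}B^\top\tilde PA,$$
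$$[F\ \ \tilde B]:=(I+GG^\top P)[A\ \ B],\qquad C:=M^{1/2}K,\qquad \bar A:=F+\tilde BK.$$

**Assumption 1.** There is such a $P$ for which $P=Q+A^\top\tilde PA-K^\top MK$ and $\bar A$ is Schur stable.

This equation is the algebraic Riccati equation of [1], and $u=Kx$ is the optimal policy found there. The matrix $\bar A$ governs the mean state under the worst-case distribution. Sufficient conditions for Assumption 1 are given in [1, Section IV].

**Assumption 2.** $(A,\Xi)$ is controllable and $(\bar A,K)$ is observable.

Equivalently, $(F,G)$ is controllable and $(F,C)$ is observable.

Both players may randomize and use the past. A control policy has the form $u_t=\pi_t(x^t,\xi)$, where $\xi$ is a private random seed. An opponent has the form $w_t=\gamma_t(u^t,\omega^t)$, where the seeds $\omega_0,\omega_1,\dots$ are independent of one another and of $\xi$. Note that $x^t$ is a function of $(u^{t-1},\omega^{t-1})$, so the opponent knows the state.

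Let $\mu_t$ be the conditional distribution of $w_t$ given $(u^t,\omega^{t-1})$, and set
$$\mathcal W_T:=\mathbb E\sum_{t<T}W_2(\mu_t,\nu)^2,\qquad J_T:=\mathbb E\Big[\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|_P^2\Big]-\lambda\mathcal W_T .$$
An opponent is *admissible* against $\pi$ if $\mathcal W_T<\infty$ for all $T$. All suprema over $\gamma$ are over admissible opponents. The cost of a policy is
$$J(\pi):=\sup_\gamma\limsup_{T\to\infty}J_T/T .$$
With the terminal weight $P$, this is the extended average cost of [2, Theorem 3]. Its minimax value is
$$\rho^\star:=\operatorname{tr}\big[(I-\Xi^\top P\Xi/\lambda)^{-1}\Xi^\top P\Xi\,\Sigma\big].$$

### B. The Information Constraint

As in [5], we measure information by the directed information
$$I_T:=\sum_{t<T}I(x^t;u_t\mid u^{t-1})=I(\omega;u^{T-1}).\tag{1}$$
The second equality follows from the chain rule and two facts. First, $x^t$ is a function of $(\omega,u^{t-1})$. Second, $\xi$ and $\omega$ are conditionally independent given $(x^t,u^{t-1})$, because each new state or input is computed from the past and only one player's seeds.

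We say that $\pi$ has *rate at most* $r$ if
$$\limsup_{T\to\infty}\frac{I_T-\delta\mathcal W_T}{T}\le r\qquad\text{for every admissible }\gamma\text{ and every }\delta>0 .$$
Against an opponent with $\mathcal W_T=O(T)$, this is the usual condition $\limsup I_T/T\le r$. The term $\delta\mathcal W_T$ matters only for opponents with unbounded average penalty, such as those who inject exponentially growing disturbances. Our goal is to determine the *rate–cost function*
$$\rho(r):=\inf\{J(\pi):\pi\text{ has rate at most }r\}.$$

## III. Policies with a Finite Information Rate

### A. Reformulation

Let $\hat w_t$ be a random vector that has distribution $\nu$ conditionally on the past, including $u_t$. It may be coupled with $w_t$. Define
$$s_t:=\Lambda^{1/2}w_t-G^\top P(Ax_t+Bu_t),\qquad \hat s_t:=\lambda\Lambda^{-1/2}\hat w_t,$$
$$d_t:=s_t-\hat s_t,\qquad v_t:=M^{1/2}(Kx_t-u_t).$$
The system then reads
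$$x_{t+1}=Fx_t+\tilde Bu_t+Gs_t .\tag{2}$$
The optimal pair of [1] corresponds to $v_t=0$ and $d_t=0$. Let $\Omega:=\lambda^2\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ be the covariance of $\hat s_t$, and let
$$V_T:=\sum_{t<T}\mathbb E|v_t|^2,\qquad D_T:=\sum_{t<T}\mathbb E|d_t|^2 .$$

**Lemma 1.** Suppose that Assumption 1 holds and that all signals are square integrable. Then
$$J_T\ge|x_0|_P^2+T\rho^\star+V_T-D_T,$$
with equality if each $(w_t,\hat w_t)$ is conditionally an optimal coupling of $\mu_t$ and $\nu$.

*Proof.* Completing the square in $w$ and then in $u$ gives
$$\begin{aligned}&|x|_Q^2+|u|_R^2+|Ax+Bu+\Xi w|_P^2-\lambda|w-\hat w|^2\\&\quad=|x|_P^2+|v|^2-|d|^2+2\hat s^\top G^\top P(Ax+Bu)+|\hat s|^2-\lambda|\hat w|^2 .\end{aligned}\tag{3}$$
The last three terms have expectation $\operatorname{tr}\Omega-\lambda\operatorname{tr}\Sigma=\rho^\star$. Sum over $t$ and use $\mathbb E\,W_2(\mu_t,\nu)^2\le\mathbb E|w_t-\hat w_t|^2$. ∎

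For each opponent constructed below, $w_t$ is square integrable as long as $u^t$ is. If some $u_t$ is not, the opponent can play $\nu$ from the first such stage onward, which shows that $J(\pi)=\infty$. We may therefore assume square integrability in all lower bounds. In particular, the choice $d_t=0$ gives $J(\pi)\ge\rho^\star$ for every $\pi$.

For $X\succ0$ with $G^\top XG\prec I$, let
$$\Psi:=(I-G^\top XG)^{-1},\qquad \tilde X:=X+XG\Psi G^\top X .$$
Then
$$\max_d\big\{|y+Gd|_X^2-|d|^2\big\}=|y|_{\tilde X}^2,\qquad G^\top\tilde XG=\Psi-I .\tag{4}$$
For $\theta\in(0,1]$, define
$$\mathcal F_\theta:=\{(X,Z):0\prec X\preceq Z,\ \ G^\top XG\prec I,\ \ \theta^2C^\top C+F^\top\tilde XF\preceq Z\},$$
and write $\mathcal F:=\mathcal F_1$. A pair $(X,Z)$ is assigned a rate and an excess cost,
$$\ell(X,Z):=\frac12\ln\frac{\det Z}{\det X},\qquad \phi(X,\Omega):=\operatorname{tr}[(\Psi-I)\Omega].$$
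Both are nonnegative. Our results are expressed through
$$h_\lambda:=\inf_{\mathcal F}\ell,\qquad \Phi(r):=\inf\{\phi(X,\Omega):(X,Z)\in\mathcal F,\ \ell(X,Z)\le r\}.\tag{5}$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold.

(a) If $\beta>0$ and $\Omega_0\succ0$, then $\phi(\cdot,\Omega_0)+\beta\ell$ attains its minimum on $\mathcal F_\theta$.

(b) The programs in (5) are convex along the geodesics of the matrix geometric mean, and $\Phi$ is convex.

(c) We have $\mathcal F\subset\mathcal F_\theta$. If $(X,Z)\in\mathcal F_\theta$, then $(X,Z/\theta^2)\in\mathcal F$.

*Proof.* See Appendix A. ∎

### B. The Policies

Let $\chi$ be a measurable map from $\mathbb R^k$ to a finite set of labels. Define
$$\mathsf p_j:=\mathbb P(\chi(\hat s)=j)>0,\qquad \bar s_j:=\mathbb E[\hat s\mid\chi(\hat s)=j].$$
Let $H_\chi$ be the entropy of $(\mathsf p_j)$, and let $\Omega_\chi$ be the covariance of $\hat s-\bar s_{\chi(\hat s)}$.

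Fix $(X,Z)\in\mathcal F$, and choose state coordinates in which $X=I$. Put $\Gamma:=(I-Z^{-1})^{1/2}$. Given $\varepsilon>0$ and $\kappa>n+2H_\chi$, start from $\hat x_0:=x_0$ and $\sigma_1^2:=\varepsilon/\kappa$. At each stage $t\ge1$, the sensor computes
$$\begin{aligned}j_t&\in\arg\min_j\big\{|x_t-\bar A\hat x_{t-1}-G\bar s_j|^2-2\sigma_t^2\ln\mathsf p_j\big\},\\ p_t&:=x_t-\bar A\hat x_{t-1}-G\bar s_{j_t},\\ y_t&:=\Gamma p_t/\sigma_t+Z^{-1/2}\zeta_t,\end{aligned}$$
where the $\zeta_t$ are independent standard Gaussian vectors. It sends the message $m_t:=(j_t,y_t)$. Both ends then update
$$\hat x_t:=\bar A\hat x_{t-1}+G\bar s_{j_t}+\sigma_t\Gamma y_t,\qquad \sigma_{t+1}^2:=\sigma_t^2\big(1+b(m_t)/\kappa\big),$$
where $b(j,y):=|y|^2-2\ln\mathsf p_j-n-2H_\chi$. The input is $u_t:=K\hat x_t$ for all $t\ge0$.

The resolution $\sigma_t$ becomes coarser when the messages are large. The opponent can force large messages only by paying a penalty, and that penalty covers the resulting loss of accuracy.

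**Theorem 1 (Achievable performance).** Suppose that Assumption 1 holds. If $\kappa$ is sufficiently large, there is a constant $c$ such that, for every $T\ge1$ and every admissible opponent,
$$\begin{aligned}J_T&\le|x_0|_P^2+T\big(\rho^\star+\phi(X,\Omega_\chi)\big)+\varepsilon,\\ I_T&\le T\big(\ell(X,Z)+H_\chi+\varepsilon\big)+c\ln(2+T+\mathcal W_T).\end{aligned}$$
In particular, the policy has rate at most $\ell(X,Z)+H_\chi+\varepsilon$.

*Proof.* See Appendix B. ∎

When $Z=X$ is feasible, the Gaussian part of the message is unnecessary.

**Corollary 1 (Nearest-atom policy).** Suppose that Assumption 1 holds, that $\nu$ has $N$ atoms, and that $(X,X)\in\mathcal F$ for some $X$. Give each atom its own label and set $\sigma_t\equiv0$, omitting $y_t$. The resulting deterministic policy sends one of $N$ symbols per stage and minimizes $\sup_\gamma J_T$ for every $T$.

*Proof.* Here $\Gamma=0$ and $\Omega_\chi=0$, so the cost estimate in Appendix B gives $J_T\le|x_0|_P^2+T\rho^\star$. By Lemma 1, no policy has a smaller worst-case cost. ∎

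This does not conflict with the uniqueness statement in [1], which concerns the minimizer in the Bellman recursion at every state.

## IV. The Rate–Cost Function

### A. An Opponent Who Exploits Estimation Errors

Fix $\beta>0$, $\Omega_0\succ0$ and $\theta\in(0,1)$. Let $(X,Z)$ minimize $\phi(\cdot,\Omega_0)+\beta\ell$ on $\mathcal F_\theta$, and put $L:=\Psi G^\top XF$.

Let the seeds $\omega_t=(g_t,a_t,\hat s_t)$ be i.i.d., centered and square integrable. Here $\hat s_t$ has the nominal distribution, and $g_t\sim\mathcal N(0,\Omega_0)$ is independent of $a_t$. Given a policy $\pi$, the opponent plays
$$s_t:=Le_t+\Psi g_t+a_t,\qquad e_t:=x_t-\mathbb E[x_t\mid u^t,a^{t-1}].\tag{6}$$
Define
$$I_T':=I(g^{T-1};u^{T-1}\mid a^{T-1}),\qquad S_T:=V_T+D_T .$$
By (1) and the chain rule,
$$I_T\ge I(a^{T-1};u^{T-1})+I_T' .\tag{7}$$

**Lemma 3.** Suppose that Assumptions 1 and 2 hold, and that $\pi$ has finite cost and finite rate. Against (6), we have $S_T=O(T)$, $\mathcal W_T=O(T)$, and
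$$\beta I_T'+\theta^2V_T-D_T\ge T\tau-o(T),\tag{8}$$
where
$$\tau:=\beta\ell(X,Z)+\operatorname{tr}[(\Psi^2-\Psi)\Omega_0]-\mathbb E|\Psi g_t+a_t-\hat s_t|^2 .$$

*Proof.* See Appendix C. ∎

The two theorems below come from two choices of the seeds.

### B. Gaussian and Nearly Gaussian Nominal Distributions

**Theorem 2 (Rate–cost curve).** Suppose that Assumptions 1 and 2 hold, $\Sigma\succ0$ and $r>h_\lambda$. Then
$$\rho^\star+\Phi(r)-c\,W_2\big(\nu,\mathcal N(0,\Sigma)\big)^2\le\rho(r)\le\rho^\star+\Phi(r),$$
where $c$ depends only on the system, the weights, $\lambda$, $r$ and an upper bound on the condition number of $\Sigma$. In particular, $\rho(r)=\rho^\star+\Phi(r)$ if $\nu$ is Gaussian.

*Proof.* Theorem 1 with a single label gives $\rho(r)\le\rho^\star+\Phi(r')$ for all $r'<r$. The upper bound follows because the convex function $\Phi$ is continuous on $(h_\lambda,\infty)$.

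For the lower bound, let $-\beta\le0$ be a subgradient of $\Phi$ at $r$. If $\beta=0$, then $\Phi(r)=\inf\Phi=0$, as is seen by letting $X\to0$, and there is nothing to prove. Otherwise,
$$\inf_{\mathcal F}\{\phi(\cdot,\Omega)+\beta\ell\}=\Phi(r)+\beta r .$$
Apply Lemma 3 with $\Omega_0=\Omega$ and $a_t=0$. Take $g_t=\lambda\Lambda^{-1/2}w_t'$, where $(w_t',\hat w_t)$ is an optimal coupling of $\mathcal N(0,\Sigma)$ and $\nu$. Since $g_t$ and $\hat s_t$ both have covariance $\Omega$,
$$\mathbb E|\Psi g_t-\hat s_t|^2=\operatorname{tr}[(\Psi-I)^2\Omega]+\mathbb E|g_t-\hat s_t|_\Psi^2 .$$
Together with Lemma 2(c), this gives
$$\begin{aligned}\tau&=\phi(X,\Omega)+\beta\ell(X,Z)-\mathbb E|g_t-\hat s_t|_\Psi^2\\&\ge\Phi(r)+\beta r-n\beta\ln(1/\theta)-\mathbb E|g_t-\hat s_t|_\Psi^2 .\end{aligned}$$
If $\pi$ has finite cost and rate at most $r$, then Lemma 1, (7) and (8) give $J(\pi)\ge\rho^\star+\tau-\beta r$.

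It remains to bound $\Psi$. Since $\mathcal F\subset\mathcal F_\theta$, we have $\phi(X,\Omega)\le\Phi(r)+\beta r$. Fix $(X',Z')\in\mathcal F$ with $r':=\ell(X',Z')<r$. Both $\Phi(r)$ and $\beta(r-r')$ are at most $\phi(X',\Omega)\le c\operatorname{tr}\Omega$. Hence
$$\|\Psi\|\le1+c\operatorname{tr}\Omega/\lambda_{\min}(\Omega),$$
uniformly in $\theta$. The result follows by letting $\theta\uparrow1$. ∎

Thus, the Gaussian distribution is the least favorable nominal distribution with a given covariance. Moreover, $\Phi(r)$ is monotone and positively homogeneous in $\Omega$, and so it is continuous on $\Omega\succ0$. It follows that, at each fixed $r>h_\lambda$, the cost for $N$ centered Gaussian samples converges almost surely to the Gaussian value as $N\to\infty$.

### C. The Rate Needed for Exact Optimality

Let $q\ge0$ be the smallest integer with $K\bar A^qG\ne0$. It exists by Assumption 2. The vector $Y:=K\bar A^qG\hat s$ is the first effect of a nominal disturbance on the optimal input. We set $H=\infty$ for distributions that are not discrete.

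**Assumption 3.** $H(Y)=H(\nu)$.

For an empirical distribution, this says that distinct atoms give distinct values of $Y$. It holds almost surely when the samples are drawn from a density. It also holds whenever $k=1$ or $\nu$ has a density.

**Theorem 3 (Two thresholds).** Suppose that Assumptions 1–3 hold.

(a) $\rho(r)=\infty$ for $r<h_\lambda$, and $\rho(r)<\infty$ for $r>h_\lambda$.

(b) $\rho(r)>\rho^\star$ for $r<h_\lambda+H(\nu)$, and $\rho(r)=\rho^\star$ for $r>h_\lambda+H(\nu)$.

(c) Let $\nu$ have finite support and let $r>h_\lambda+H(\nu)$. For every $\varepsilon>0$, there is a policy with rate at most $r$ such that $J_T\le|x_0|_P^2+T\rho^\star+\varepsilon$ for all $T$ and all admissible opponents. In particular, $J(\pi)=\rho^\star$.

Assumption 3 is used only for the strict inequality in (b).

*Proof.* See Appendix D. ∎

For $N$ distinct samples, the two thresholds are exactly $\ln N$ apart. A larger dataset therefore leaves the threshold for a finite cost unchanged, while the threshold for exact optimality grows logarithmically.

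### D. Implementation with Bits

The expected length of a prefix-free code between the sensor and the actuator is bounded below by the directed information [7]. Our lower bounds therefore also apply to bit rates. In the other direction, we use channel simulation, as in [8].

**Corollary 2.** In Theorem 1, let $r_2:=(\ell(X,Z)+H_\chi+\varepsilon)/\ln2$. With shared randomness that is hidden from the opponent, the policy can be implemented by a prefix-free binary code, with the same cost. Against every opponent with $\mathcal W_T=O(T)$, the code uses at most $r_2+\log_2(r_2+3)+4$ bits per stage on average.

*Proof.* We use the Poisson functional representation [13, Section II and Appendix A]. For probability measures $\mathsf P\ll\mathsf Q$, it selects an index $i$ in a shared marked Poisson process with i.i.d. marks from $\mathsf Q$. The selected mark has distribution $\mathsf P$, and $\mathbb E\log_2i\le\mathrm{KL}(\mathsf P\|\mathsf Q)/\ln2+2$.

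At each stage, let $\mathsf P$ be the conditional distribution of $m_t$, and let $\mathsf Q$ have the density $f_\kappa$ of Appendix B. By (11), the long-run average of $\mathbb E\log_2i$ is at most $r_2+2$. With $\alpha:=1+1/(r_2+2)$, the lengths $\lceil\alpha\log_2i+\log_2(r_2+3)\rceil$ satisfy Kraft's inequality and give the stated bound. ∎

## V. Relations to LQG and $H_\infty$-Optimal Control

The program (5) has a simple form in the original coordinates. Put $S:=P+X$. Using (3) with $u=0$ and $\hat w=0$, the last constraint in $\mathcal F$ becomes
$$Q+A^\top(I-S\Xi\Xi^\top/\lambda)^{-1}SA\preceq P+Z .$$
The left side is the Riccati map of [1] with the control input removed. A direct computation also gives
$$\rho^\star+\phi(X,\Omega)=\operatorname{tr}\big[(I-\Xi^\top S\Xi/\lambda)^{-1}\Xi^\top S\Xi\,\Sigma\big].$$
Thus, for Gaussian $\nu$, the information constraint replaces $P$ by $P+X$ in the formula for the minimax value.

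When $Z=X$, the constraint is the bounded real inequality for the open-loop system at level $\sqrt\lambda$ [14]. In this case, the plant attenuates the opponent's deviations without feedback, which explains Corollary 1.

For scalar systems, let $z:=\Psi-1>0$. Then
$$\frac{C^2+F^2\tilde X}{X}=(1+z)\Big(F^2+\frac{G^2C^2}{z}\Big),\qquad \phi(X,\Omega)=\Omega z .$$
The first expression is smallest at $z=|GC/F|$. Therefore, for $r>h_\lambda$,
$$h_\lambda=\max\{0,\ln(|F|+|GC|)\},\qquad \Phi(r)=\frac{2\,\Omega\,G^2C^2}{\Delta+\sqrt{\Delta^2-4F^2G^2C^2}},\tag{9}$$
where $\Delta:=e^{2r}-F^2-G^2C^2$.

As $\lambda\to\infty$, we have $F\to A$, $G\to0$ and $\Omega G^2\to\Xi^2\Sigma$. In the limit, (9) gives the classical threshold $\max\{0,\ln|A|\}$ and the LQG tradeoff $\Xi^2\Sigma C^2/(e^{2r}-A^2)$ of [4].

For an unstable plant, the LQG cost diverges as the rate decreases to its threshold. The minimax cost behaves differently. If $h_\lambda>0$, then $\Phi(r)$ tends to the finite value $\Omega|GC/F|$ as $r\downarrow h_\lambda$, although the cost is infinite at every smaller rate.

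## VI. Numerical Example

Let $A=2$, $B=\Xi=Q=R=1$ and $\Sigma=1$. Assumptions 1–3 hold for $\lambda>5$. The table is evaluated from (9), with rates in bits per stage.

| $\lambda$ | $\rho^\star$ | Threshold for finite cost | Threshold for exact optimality, $N=8$ | Gaussian cost as $r\downarrow h_\lambda$ |
|---|---|---|---|---|
| 6 | 25.24 | 4.29 | 7.29 | 52.8 |
| 10 | 8.44 | 2.60 | 5.60 | 20.2 |
| 100 | 4.46 | 1.31 | 4.31 | 24.0 |

In the LQG problem, the threshold for a finite cost is one bit. At $\lambda=10$, the opponent raises it to 2.60 bits. With eight distinct samples, any rate above 5.60 bits gives the full minimax value. With a Gaussian nominal distribution, no finite rate does.

## VII. Conclusions and Future Work

We have determined the information requirements of Wasserstein minimax control under Assumptions 1–3. The results include (i) the threshold $h_\lambda+H(\nu)$ for exact optimality, (ii) the rate–cost curve for nondegenerate Gaussian nominal distributions, and (iii) explicit policies whose guarantees hold at every horizon. We have not determined the behavior exactly at the two thresholds, or the exact curve between them for an empirical distribution. Closing the logarithmic gap in Corollary 2 also remains open.

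## Appendix A: Proof of Lemma 2

(a) On a sublevel set, $\ell$ is bounded. Since $X\preceq Z$, this gives $Z\preceq\alpha X$ for a constant $\alpha$. Hence $F^\top XF\preceq\alpha X$ and $\theta^2C^\top C\preceq\alpha X$. Iterating,
$$\theta^2(CF^j)^\top CF^j\preceq\alpha^{j+1}X,\qquad (F^jG)^\top XF^jG\preceq\alpha^jI\qquad(j\ge0).$$
Observability bounds $X$ from below by a positive definite matrix, and controllability bounds it from above. Since $\Omega_0\succ0$, the matrix $\Psi$ is also bounded. The sublevel sets are therefore compact. The set $\mathcal F_\theta$ is nonempty, since we can take $X$ small and $Z$ large.

(b) By (4), the last constraint in $\mathcal F$ is equivalent, when $G^\top XG\prec I$, to
$$\mathcal M^\top\operatorname{diag}(X,I)\mathcal M\preceq\operatorname{diag}(Z,I),\qquad \mathcal M:=\begin{bmatrix}F&G\\C&0\end{bmatrix}.$$
The weighted geometric mean $X_0\#_\alpha X_1$ has the following standard properties [15]:

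- It is monotone in both arguments and is at most $(1-\alpha)X_0+\alpha X_1$.
- It satisfies $U^\top(X_0\#_\alpha X_1)U\preceq(U^\top X_0U)\#_\alpha(U^\top X_1U)$ for every matrix $U$.
- Its log-determinant is affine in $\alpha$.

It follows that $\mathcal F$ is closed under these means and that $\ell$ is affine along them. The function $\phi$ is monotone and convex in $X$ in the ordinary sense, so it is convex along them as well. This implies that $\Phi$ is convex.

(c) Both statements follow from the definition of $\mathcal F_\theta$. ∎

## Appendix B: Proof of Theorem 1

*Cost.* Couple $\hat w_t$ optimally with $w_t$. All signals, including $\sigma_t$, are square integrable by induction. Let $e_t:=x_t-\hat x_t$, so that $v_t=Ce_t$. The update equations give
$$\begin{bmatrix}Z^{1/2}e_t\\ \sigma_ty_t\end{bmatrix}=\begin{bmatrix}Z^{-1/2}&-\Gamma\\ \Gamma&Z^{-1/2}\end{bmatrix}\begin{bmatrix}p_t\\ \sigma_t\zeta_t\end{bmatrix}.$$
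The square matrix is orthogonal. Hence $U_t:=\mathbb E[|e_t|_Z^2+\kappa\sigma_{t+1}^2]$ satisfies
$$U_t=\mathbb E\big[|p_t|^2-2\sigma_t^2(\ln\mathsf p_{j_t}+H_\chi)+\kappa\sigma_t^2\big],\qquad t\ge1.$$

By the choice of $j_t$, replacing it with $j:=\chi(\hat s_{t-1})$ cannot decrease the right side. The scale $\sigma_t$ is fixed before $w_{t-1}$ is drawn, so the middle term then has mean zero. By (2), the vector $p_t$ is replaced with
$$Fe_{t-1}+G(\hat s_{t-1}-\bar s_j)+Gd_{t-1}.$$
Given the past, $\hat s_{t-1}-\bar s_j$ has mean zero and covariance $\Omega_\chi$. Using (4) and $F^\top\tilde XF\preceq Z-C^\top C$, we obtain
$$U_t\le U_{t-1}-\mathbb E|v_{t-1}|^2+\mathbb E|d_{t-1}|^2+\phi(X,\Omega_\chi).$$
Since $U_0=\varepsilon$, summing and applying Lemma 1 yields
$$J_T+U_T\le|x_0|_P^2+T\big(\rho^\star+\phi(X,\Omega_\chi)\big)+\varepsilon .\tag{10}$$
This proves the first bound. Since $J_T\ge-\lambda\mathcal W_T$, it also shows that $U_T\le c(1+T+\mathcal W_T)$.

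*Information.* Define a probability density on messages by
$$f_\kappa(j,y):=\alpha_\kappa^{-1}\big(1+b(j,y)/\kappa\big)^{-\kappa/2}.$$
The unnormalized density is integrable for $\kappa>n+2H_\chi$, and it decreases to $e^{-b/2}$ as $\kappa\to\infty$. Hence $\alpha_\kappa\to(2\pi e)^{n/2}e^{H_\chi}$. Choose $\kappa$ so that
$$\ln\alpha_\kappa\le\tfrac n2\ln(2\pi e)+H_\chi+\varepsilon .$$

Given $(\omega,m^{t-1})$, the label $j_t$ is determined and $y_t$ is Gaussian with covariance $Z^{-1}$. Also,
$$-\ln f_\kappa(m_t)=\ln\alpha_\kappa+\tfrac\kappa2\ln(\sigma_{t+1}^2/\sigma_t^2).$$
The inputs are functions of the messages. By (1) and the chain rule,
$$\begin{aligned}I_T&\le\sum_{t=1}^{T-1}\mathbb E\,\mathrm{KL}\big(\operatorname{law}(m_t\mid\omega,m^{t-1})\,\|\,f_\kappa\big)\\&\le T\big(\ell(X,Z)+H_\chi+\varepsilon\big)+\tfrac\kappa2\,\mathbb E\ln(\sigma_T^2/\sigma_1^2).\end{aligned}\tag{11}$$
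By Jensen's inequality, the last term is at most $\frac\kappa2\ln(U_{T-1}/\varepsilon)$. The bound on $U_{T-1}$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

*Step 1: Multipliers.* Let $F_L:=F+GL$. By (4),
$$F^\top\tilde XF=F_L^\top XF_L-L^\top L,$$
and the derivative of the left side in the direction $\dot X$ is $F_L^\top\dot XF_L$. The gradient of $\phi(\cdot,\Omega_0)$ is $G\Psi\Omega_0\Psi G^\top$.

Increasing $Z$ in the direction $I$ strictly improves both non-strict constraints. The Karush–Kuhn–Tucker conditions therefore hold at $(X,Z)$. They give $\Pi,U\succeq0$ such that
$$\Pi=\tfrac\beta2Z^{-1}-U,\qquad \Pi^-:=F_L\Pi F_L^\top+G\Psi\Omega_0\Psi G^\top=\tfrac\beta2X^{-1}-U,$$
$$U(Z-X)=0,\qquad \Pi\,(Z-\theta^2C^\top C-F^\top\tilde XF)=0 .$$

These equations imply $Z\Pi=X\Pi^-$, so $\Pi$ and $\Pi^-$ have the same kernel. By the definition of $\Pi^-$, this kernel lies in $\ker G^\top$ and is invariant under $F_L^\top$, hence under $F^\top$. Controllability then gives $\Pi,\Pi^-\succ0$. Consequently,
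$$Z=\theta^2C^\top C-L^\top L+F_L^\top XF_L,\qquad \frac12\ln\frac{\det\Pi^-}{\det\Pi}=\ell(X,Z).\tag{12}$$

Furthermore, $(\Pi^-)^{-1}=XZ^{-1}\Pi^{-1}$ and $UX=UZ$, so $U(\Pi^-)^{-1}=U\Pi^{-1}$. Therefore
$$\Theta:=\tfrac\beta2\Pi^{-1}-Z=ZU\Pi^{-1}=XU(\Pi^-)^{-1}=\tfrac\beta2(\Pi^-)^{-1}-X .\tag{13}$$
We have $\Theta\succeq0$ because $\Pi\preceq\frac\beta2Z^{-1}$.

*Step 2: An energy estimate.* Let $x_0^\star:=x_0$ and $x_{t+1}^\star:=\bar Ax_t^\star+G\hat s_t$. By (2),
$$x_{t+1}-x_{t+1}^\star=\bar A(x_t-x_t^\star)-\tilde BM^{-1/2}v_t+Gd_t .$$
Since $\bar A$ is stable,
$$\sum_{t\le T}\mathbb E|x_t-x_t^\star|^2+\sum_{t<T}\mathbb E|u_t-Kx_t^\star|^2\le c_0S_T,\tag{14}$$
where $c_0$ does not depend on the policy or the opponent. The moments $\mathbb E|x_t^\star|^2$ are bounded, and $w_t$ is linear in $(x_t,u_t,s_t)$. Hence, for $T\ge1$,
$$\mathbb E|x_T|^2+\mathcal W_T\le c(T+S_T).\tag{15}$$

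*Step 3: An entropy inequality.* Let $\mathcal H_t^-$ and $\mathcal H_t$ be the conditional differential entropies of $x_t$ given $(u^{t-1},a^{t-1})$ and $(u^t,a^{t-1})$, respectively.

These are finite for $t\ge n$. Indeed, $x_t$ is the sum of a function of $(u^{t-1},a^{t-1})$ and the Gaussian vector $\sum_{i<t}F_L^{t-1-i}G\Psi g_i$. This vector is nondegenerate by controllability. Conditioning lowers its entropy by at most $I_{t+1}$, which is finite.

The variables $a_t,a_{t+1},\dots$ are independent of $(x_t,u^t,a^{t-1})$. The chain rule therefore gives
$$I_T'\ge\sum_{t=n}^{T-1}(\mathcal H_t^--\mathcal H_t)=\sum_{t=n}^{T-1}(\mathcal H_{t+1}^--\mathcal H_t)+\mathcal H_n^--\mathcal H_T^- .\tag{16}$$

The prediction error is
$$p_{t+1}:=x_{t+1}-\mathbb E[x_{t+1}\mid u^t,a^t]=F_Le_t+G\Psi g_t .$$
The channel $e\mapsto F_Le+G\Psi g_t$ maps $\mathcal N(0,\Pi)$ to $\mathcal N(0,\Pi^-)$. Conditionally on $(u^t,a^{t-1})$, the data processing inequality gives
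$$\mathrm{KL}\big(\operatorname{law}(p_{t+1})\,\|\,\mathcal N(0,\Pi^-)\big)\le\mathrm{KL}\big(\operatorname{law}(e_t)\,\|\,\mathcal N(0,\Pi)\big).$$
Take expectations and use (12) and (13) to obtain
$$\beta(\mathcal H_{t+1}^--\mathcal H_t)\ge\beta\ell(X,Z)+\mathbb E|p_{t+1}|_{X+\Theta}^2-\mathbb E|e_t|_{Z+\Theta}^2 .$$

By (12) and $\Psi G^\top XG\Psi=\Psi^2-\Psi$,
$$\mathbb E|p_{t+1}|_X^2-\mathbb E|e_t|_Z^2=\mathbb E|Le_t|^2-\theta^2\mathbb E|Ce_t|^2+\operatorname{tr}[(\Psi^2-\Psi)\Omega_0].$$
The orthogonality property of conditional expectation gives
$$\mathbb E|p_{t+1}|_\Theta^2\ge\mathbb E|e_{t+1}|_\Theta^2,\qquad \mathbb E|Ce_t|^2\le\mathbb E|v_t|^2 .$$
The current seed is centered and independent of $e_t$, so
$$\mathbb E|d_t|^2=\mathbb E|Le_t|^2+\mathbb E|\Psi g_t+a_t-\hat s_t|^2 .$$
Combining these relations,
$$\beta(\mathcal H_{t+1}^--\mathcal H_t)+\theta^2\mathbb E|v_t|^2-\mathbb E|d_t|^2\ge\tau+\mathbb E|e_{t+1}|_\Theta^2-\mathbb E|e_t|_\Theta^2 .$$

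Sum over $n\le t<T$ and use (16). By (15) and the maximum entropy property of the Gaussian distribution, $\mathcal H_T^-\le c\ln(2+T+S_T)$. Absorbing the first $n$ stages into the constant, we find
$$\beta I_T'+\theta^2V_T-D_T\ge T\tau-c\ln(2+T+S_T).\tag{17}$$

*Step 4: The energy grows linearly.* Since $J(\pi)<\infty$, Lemma 1 gives $V_T-D_T\le cT$. Since the rate is finite, (15) gives $I_T'\le cT+\delta S_T$ for every $\delta>0$ and all large $T$. Note that
$$(1-\theta^2)S_T=2(D_T-\theta^2V_T)+(1+\theta^2)(V_T-D_T).\tag{18}$$
Together with (17), this yields
$$(1-\theta^2-2\beta\delta)S_T\le cT+c\ln(2+T+S_T).$$
Taking $\delta$ small shows that $S_T=O(T)$. Then $\mathcal W_T=O(T)$ by (15), and (17) becomes (8). ∎

## Appendix D: Proof of Theorem 3

*Upper bounds.* Theorem 1 with a single label shows that $\rho(r)<\infty$ for $r>h_\lambda$.

If $\nu$ has finite support, give each atom its own label. Then $\Omega_\chi=0$ and $H_\chi=H(\nu)$, which proves (c).

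If $\nu$ has countably many atoms and finite entropy, label the first $i$ atoms separately and merge the rest. Then $H_\chi\le H(\nu)$, and $\Omega_\chi\to0$ as $i\to\infty$. This proves the equality in (b).

*Choice of the opponent.* Fix $\eta>0$, and choose $\theta<1$ with $n\ln(1/\theta)\le\eta$. Take $(X',Z')\in\mathcal F$ with $\ell(X',Z')\le h_\lambda+\eta$. Then choose $\alpha>0$ so small that $k\alpha\le\eta$ and $\phi(X',\alpha I)\le\eta$.

Let $(X,Z)$ minimize $\phi(\cdot,\alpha I)+\ell$ on $\mathcal F_\theta$. Lemma 2(c) gives $\ell(X,Z)\ge h_\lambda-\eta$. Comparison with $(X',Z')$ then gives $\phi(X,\alpha I)\le3\eta$.

For any $\beta>0$, the same pair minimizes $\phi(\cdot,\beta\alpha I)+\beta\ell$. Apply Lemma 3 with $\Omega_0=\beta\alpha I$ and $a_t=\hat s_t$. In this case,
$$\tau=\beta\big[\ell(X,Z)-\phi(X,\alpha I)-k\alpha\big]\ge\beta(h_\lambda-5\eta).$$

Suppose that $\pi$ has rate at most $r$ and that $J(\pi)\le\rho^\star+\varepsilon$ with $0<\varepsilon<\infty$. By Lemma 1, $V_T-D_T\le\varepsilon T+o(T)$. Hence (8) and (18) give
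$$\liminf_{T\to\infty}\frac{I_T'}T\ge h_\lambda-5\eta-\frac\varepsilon\beta,\qquad \limsup_{T\to\infty}\frac{S_T}T\le\frac{2[\beta(r+5\eta)+\varepsilon]}{1-\theta^2}.\tag{19}$$
The first inequality and (7) show that $r\ge h_\lambda-5\eta-\varepsilon/\beta$. Letting $\beta\to\infty$ and then $\eta\to0$ completes the proof of (a).

*The inputs reveal the nominal disturbance.* Let
$$Y_t:=K\bar A^qG\hat s_t,\qquad \hat Y_t:=u_{t+q+1}-K\bar A^{q+1}x_t^\star,$$
with $x^\star$ as in Appendix C. Since $K\bar A^jG=0$ for $j<q$,
$$\hat Y_t-Y_t=u_{t+q+1}-Kx_{t+q+1}^\star .$$
By (14) and (19), for large $T$ the average of $\mathbb E|\hat Y_t-Y_t|^2$ over $t\le T-q-2$ is at most $c_1(\beta+\varepsilon)$. The constant $c_1$ depends on $\eta$ and $r$, but not on $\beta$, $\varepsilon$ or $\pi$.

For these $t$, the estimate $\hat Y_t$ is a function of $(u^{T-1},\hat s^{t-1})$. Since the $\hat s_t$ are independent,
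$$I(\hat s^{T-1};u^{T-1})=\sum_{t<T}I(\hat s_t;u^{T-1},\hat s^{t-1})\ge\sum_{t\le T-q-2}I(Y_t;\hat Y_t).$$

Let $\mathsf R(D):=\inf\{I(Y;\hat Y):\mathbb E|Y-\hat Y|^2\le D\}$ be the rate–distortion function of $Y$. It is convex and nonincreasing. Combining the last inequality with (7) and (19), we obtain
$$r\ge h_\lambda-5\eta-\varepsilon/\beta+\mathsf R\big(c_1(\beta+\varepsilon)\big).$$

If $\rho(r)=\rho^\star$, this holds for every $\varepsilon>0$ and $\beta>0$. Set $\varepsilon=\beta^2$ and let $\beta\to0$. Mutual information is lower semicontinuous under weak convergence, so
$$\liminf_{D\downarrow0}\mathsf R(D)\ge I(Y;Y)=H(Y).$$
Letting $\eta\to0$ and using Assumption 3 gives $r\ge h_\lambda+H(\nu)$. This proves the strict inequality in (b). ∎
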